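# Capacity-Achieving Inputs for Insertion Channels with Small Insertion Probabilities Obey Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity approximations for rare synchronization errors start from the noiseless channel and perturb its optimal input, the i.i.d. uniform process. Tegin and Duman used this approach for the binary simple insertion channel and the Gallager insertion channel. We prove a limit to the approach, for both channels and every sufficiently small insertion probability $\alpha>0$. Every capacity-achieving stationary input is concentrated on a set of two-sided sequences that a sample leaves, with positive probability, when one bit is inserted. Moreover, with probability at least $1-\alpha^{1/5}$, some word of length $O(\alpha^{-1}\log(1/\alpha))$, which may depend on the sample, cannot be inserted at a given position. We also bound the loss of two classes of perturbed inputs. The first has conditional probabilities bounded away from zero and memory decaying at least quadratically. The second has independent runs and an exponential lower bound on the run-length probabilities. For small $\alpha$, both miss the capacity by at least $\alpha^{K/\alpha}$, where $K$ depends only on the bounds defining the class.

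## I. Introduction

Insertions and deletions destroy the correspondence between input and output positions, and they are among the main errors in DNA storage. Dobrushin [2] proved a coding theorem for memoryless channels with such errors, but his capacity formula is a limit that can rarely be evaluated. For random insertions, achievable rates are derived in [3], [4], [5], and genie-aided upper bounds in [6]; see [7] for a survey. For adversarial insertions, the list-decoding capacity was recently determined in [8].

A separate line of work treats small error probabilities. Kanoria and Montanari [9] expanded the deletion channel capacity to second order. Their guiding principle is that the optimal input should be a smooth perturbation of the i.i.d. Bernoulli$(1/2)$ process, and they attain the second-order term with independent runs of nearly geometric length. Duplications are treated similarly in [10]. For the simple and Gallager insertion channels, Tegin and Duman [1] give expansions of the form
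$$C(\alpha)=1+\alpha\log\alpha+G\alpha+O(\alpha^{3/2-\epsilon}),$$
attained by the uniform input. (A heuristic count of single insertions suggests $G\approx-0.154$ and $-1.154$ in place of the values in [1]. We neither prove nor use this.) It is natural to ask how close to capacity further perturbations of the input can come, and whether they can reach it.

The closest results on the form of the optimal input concern sticky channels. Bouette, Pearson, Con and Ribeiro [11] and Kovačević [12] find noise laws for which run-length constrained inputs are exactly optimal. For example, if each run is lengthened by one with probability $q$, then using only odd run lengths is optimal exactly when $0.381\ldots\le q\le1/2$ [11]. These proofs reduce the problem to a memoryless channel on run lengths. Random insertions split runs, so this reduction is unavailable.

In this paper, we show that both channels of [1] require hard constraints at arbitrarily small noise. For a word $w$ and a two-sided sequence $x$, let $\iota_wx$ be the sequence obtained by inserting $w$ after $x_0$ and moving $x_1,x_2,\dots$ to the right. Let $I(P)$ be the rate of a stationary input $P$. We obtain two main results.

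**Theorem 1.** *There are absolute constants $\alpha_0,K>0$ such that the following holds for both channels and $0<\alpha\le\alpha_0$. Let $P$ be stationary with $I(P)=C(\alpha)$, and let $X\sim P$. Then there is a shift-invariant Borel set $\Sigma\subset\{0,1\}^{\mathbb Z}$ with $P(\Sigma)=1$ such that:*

1. *with probability at least $1-\alpha^{1/5}$, there is a word $w$ with $|w|\le K\alpha^{-1}\log(1/\alpha)$ and $\iota_wX\notin\Sigma$;*
2. *for some bit $b$, we have $\Pr(\iota_bX\notin\Sigma)>0$.*

Thus an optimal source detects some single insertions with no false alarms, which the uniform source never does.

For $0<\tau\le1/2$, call a stationary process *$\tau$-smooth* if the conditional probability of the next bit given the entire past has a version $g$ with
$$g(b|u)\ge\tau,\qquad |\ln g(b|u)-\ln g(b|u')|\le \frac1{\tau m^2}$$
whenever the pasts $u,u'$ agree in their last $m\ge1$ bits. Every Markov chain of finite order with positive transition probabilities is $\tau$-smooth for some $\tau$.

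**Theorem 2.** *For each $\tau\in(0,1/2]$ there are $\alpha_\tau,K_\tau>0$ such that, for both channels and $0<\alpha\le\alpha_\tau$,*
$$C(\alpha)-I(P)\ge\alpha^{K_\tau/\alpha}$$
*for every stationary $P$ that (a) is $\tau$-smooth, or (b) has i.i.d. run lengths whose law satisfies $p_L(l)\ge\tau^l$ for all $l\ge1$.*

The input in Theorem 2 may depend on $\alpha$ in any way. Class (b) contains run-length perturbations of the type used in [9]. Hence no achievability proof within these classes can determine the capacity with error below $\alpha^{K_\tau/\alpha}$, however many terms it includes.

The mechanism is as follows. In a long run of zeros the channel creates many ones, and a few transmitted ones are hard to notice among them. Once the input is known, however, the transmitted ones reveal how many zeros were inserted between them. Their spacing therefore affects $H(Y|X)$ much more than it affects the output law. We use this to build a local substitution that lowers $H(Y|X)$ and is almost invisible at the output. An input that tolerates insertions always contains words to which the substitution applies.

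Several ingredients have precedents. Signed inputs obtained by inverting a channel go back to Muroga [13], and the action of insertions on generating functions is used in [14]. Hiding a few symbols in noise is the principle of covert communication [15]. The link between ambiguous alignments and self-matching strings appears in [16]. The term "tolerant" is borrowed from point processes [17].

Section II gives the models and standard facts, and Section III decomposes the conditional entropy. Section IV constructs the substitution. Section V uses it to prove the two theorems, and Section VI concludes.

*Notation:* $\log$ has base two and $h$ is the binary entropy function. The empty word is $\varnothing$, and $\mathrm{wt}(x)$ counts the ones in $x$. For a signed measure $\mu$, $\|\mu\|$ is its total absolute mass and $\langle\mu,f\rangle$ is the integral of $f$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of $\log(1/\alpha)$. Throughout, $\alpha>0$ is below a sufficiently small absolute constant.

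## II. Preliminaries

Each input bit independently undergoes an *event* with probability $\alpha$, and is otherwise received unchanged.

**1) Simple insertion channel:** an event outputs the input bit followed by a uniform random bit.

**2) Gallager insertion channel:** an event outputs two independent uniform random bits in place of the input bit.

A *pattern* $\omega$ lists the positions and random bits of the events. Its entropy per input bit is $h_*=h(\alpha)+\alpha$ in the first model and $h_*=h(\alpha)+2\alpha$ in the second. Let $W_x$ be the output law for the input word $x$, and put
$$W\mu=\sum_x\mu(x)W_x,\qquad \mathsf H(x)=H(W_x)\le h_*|x|\le|x|.$$

For a finitely supported law $\pi$ on words, $I(\pi)$ is the mutual information between input and output. Let $NC_N$ be its maximum over laws on $\{0,1\}^N$. For stationary $P$ with $N$-bit marginal $P^{(N)}$, put $I(P)=\lim I(P^{(N)})/N$. By Dobrushin's theorem [2], the capacity satisfies
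$$C=C(\alpha)=\lim_N C_N=\sup_P I(P).$$

We use the following standard facts.

**Lemma 3.**

1. *If an input of fixed length is cut into consecutive pieces, its mutual information is at most the sum of those of the pieces. In particular, $I(P)=\inf_N I(P^{(N)})/N$.*
2. *$NC_N\le NC+\log(N+1)$.*
3. *$C\ge3/4$.*

*Proof.* The output is a function of the outputs of the pieces, which pass through independent channels. This gives part 1. For part 2, send independent optimal blocks of length $N$; revealing their output lengths costs at most $\log(N+1)$ bits per block. For part 3, the uniform input achieves at least $1+\alpha-h_*$. ∎

By part 1, $I(P)$ is upper semicontinuous on the compact set of stationary laws, so a capacity-achieving stationary input exists.

For inputs of variable length, define
$$J(\pi)=I(\pi)-C\,\mathbb E_\pi|X|.$$
Conditioning on $|X|$ and using part 2 gives
$$J(\pi)\le2\log(3M+1)\quad\text{if $\pi$ is supported on lengths at most $3M$.}\tag{1}$$

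## III. Decomposing the Conditional Entropy: Understanding $\mathsf H(uwv)$

In this section, we show that $\mathsf H$ is nearly additive at most positions of any nearly optimal input.

Let $\omega,\omega'$ be patterns that give the same output $y$ on an input $x$. Let $\sigma_j,\sigma'_j$ be the numbers of output bits that they produce from $x_1\cdots x_j$, and put $d_j=\sigma'_j-\sigma_j$. Then $d_0=d_{|x|}=0$.

Let $D$ be a power of two. Define $\mathcal B_D$ as the set of blocks $x_{j_0+1}\cdots x_{j_0+64D}$, over all such $x,\omega,\omega'$, for which

- each pattern has fewer than $D$ events in the block, and
- $0<d_j<3D$ for $j_0\le j\le j_0+64D$.

**Lemma 4.** $|\mathcal B_D|\le2^{32D}$.

*Proof.* Record $d_{j_0}$ and the first $3D$ bits of the block. Within the block, also record the event positions of both patterns, the input bits at the events of $\omega$, and the outputs of the events of $\omega'$. The number of records is at most
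$$3D\cdot2^{3D}(64e)^{2D}\,2^D\,4^D\le2^{32D}.$$
An unrecorded bit satisfies $x_j=y_{\sigma_j}$ with $\sigma'_{j_0}<\sigma_j\le\sigma'_{j-1}$. Under $\omega'$, this output position comes from an earlier bit of the block, which the record identifies. So the block can be reconstructed from left to right. ∎

Let $D_0$ be the power of two in $[\alpha^{-1/2},2\alpha^{-1/2})$. Put $\chi_-(u)=\log D$ for the largest $D\ge D_0$ such that $u$ has a suffix in $\mathcal B_D$, and $\chi_-(u)=0$ if there is none. Define $\chi_+(v)$ in the same way using prefixes, and set
$$\chi(u,v)=\alpha^{1/3}+2\chi_-(u)+2\chi_+(v).$$

**Lemma 5.** *For all words $u,w,v$,*
$$0\le\mathsf H(u)+\mathsf H(w)+\mathsf H(v)-\mathsf H(uwv)\le\chi(u,v).$$

*Proof.* The middle expression equals $H(\sigma_{|u|},\sigma_{|uw|}\mid Y)$ for the input $uwv$. Let $\omega'$ be a conditionally independent copy of the true pattern $\omega$ given $Y$. Each of the two has the usual pattern law. With $d=d_{|u|}$,
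$$H(\sigma_{|u|}\mid Y)=H(\sigma_{|u|}\mid Y,\sigma'_{|u|})\le H(d).$$

Suppose that $u$ has no suffix in $\mathcal B_D$ and that $D\le|d|<2D$. Then one of the patterns has at least $D$ events among the last $\min(|u|,64D)$ bits of $u$. Otherwise $d_j$ would have constant sign and satisfy $0<|d_j|<3D$ throughout that stretch. After exchanging the patterns if necessary, this contradicts either $d_0=0$ or the definition of $\mathcal B_D$. Hence, for such $D$,
$$\Pr(D\le|d|<2D)\le2(64e\alpha)^D\le2^{-D}.$$
If $\chi_-(u)>0$, it follows that $H(d)\le\chi_-(u)+O(1)\le2\chi_-(u)$.

If $\chi_-(u)=0$, the same reasoning shows that $0<|d|<D_0$ requires an event of one of the patterns among the last $\min(|u|,64D_0)$ bits of $u$. This has probability at most $256\alpha^{1/2}$. So $H(d)=\tilde O(\alpha^{1/2})\le\alpha^{1/3}/2$.

The second cut is treated identically, using the first bits of $v$ and $d_{|uwv|}=0$. ∎

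**Lemma 6.** *Let $M\ge1/\alpha$, and let $\pi$ be supported on lengths at most $3M$ with $J(\pi)\ge-2$. Then for every word $w$ and $i\in\{1,2\}$,*
$$\sum_{u,v}\pi(uwv)\,\chi(u,v)^i=O(\alpha^{1/3}M).$$

*Proof.* Fix $D$ with $t=64D\le3M$. Let $Z_{D,a}$ count the occurrences of words of $\mathcal B_D$ in $X\sim\pi$ that end at positions congruent to $a$ modulo $t$. Put $Z_D=\sum_aZ_{D,a}$.

Condition on $|X|$ and cut after the positions congruent to $a$. Consider a piece of length $t$ that lies in $\mathcal B_D$ with probability $\theta$. By Lemmas 3 and 4, its mutual information is at most
$$1+\theta t/2+(1-\theta)tC_t\le tC+1+\log(t+1)-\theta t/4.$$
Lemma 3 also bounds the two shorter end pieces. Therefore
$$-2\le J(\pi)\le\log(3M+1)+O\Big(\frac Mt\log t\Big)-\frac t4\,\mathbb EZ_{D,a}.$$
Summing over $a$ gives $\mathbb EZ_D=O(\log M+(M/D)\log D)$ for $D\ge D_0$. Consequently,
$$\sum_{u,v}\pi(uwv)\chi_-(u)^2\le\sum_{D_0\le D\le M}(\log D)^2\,\mathbb EZ_D=O(\log^4M)+\tilde O(\alpha^{1/2})M\le\alpha^{1/3}M,$$
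where $D$ runs over powers of two. The same bound holds for $\chi_+$. Finally, $\chi_\pm\le\chi_\pm^2$ and $\sum_{u,v}\pi(uwv)\le3M+1$. ∎

## IV. An Entropy-Reducing Substitution for Both Insertion Channel Models

We write $[x]$ for the point mass at a word $x$. The main result of this section is the following.

**Theorem 7.** *For each channel there are an integer $\ell=\Theta(\alpha^{-1}\log(1/\alpha))$, probability laws $\mu,\mu'$ on words of length at most $\ell$, and a nonnegative measure $\zeta$ such that*
$$W\mu'-W\mu=\zeta-\|\zeta\|\,[\varnothing],\qquad\|\zeta\|\le2\alpha^3,\tag{2}$$
$$\langle\mu',\mathsf H\rangle\le\langle\mu,\mathsf H\rangle-\alpha^{1/10}.\tag{3}$$

We first calculate $\mathsf H$ on words with few ones. We then construct a signed input whose output is small and nonnegative, but whose conditional entropy is negative.

### A. Calculation of $\mathsf H(x)$ for Sparse Words

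Call an event on a zero *silent* if it outputs $00$. This has conditional probability $\beta=1/2$ in the simple model and $\beta=1/4$ in the Gallager model. Put $h_0=h_*-h(\alpha/2)$ in the former and $h_0=h_*-h(\alpha/4)-\alpha/2$ in the latter. Define
$$\Gamma(g)=h_0g+H(\mathrm{Bin}(g,\beta\alpha)),\qquad\Lambda=\log^2(1/\alpha).$$

**Lemma 8.** *Suppose that $|x|\le\Lambda/\alpha$ and $\mathrm{wt}(x)\le\Lambda$. If the runs of zeros of $x$ have lengths $g_1,g_2,\dots$, then*
$$\mathsf H(x)=\sum_j\Gamma(g_j)+\tilde O(\alpha^{1/2}).$$

*Proof.* Put $T=\lceil4\Lambda\rceil$. Call a pattern *$d$-separated* if it has at most $T$ events, each at distance more than $d$ from the other events, the ones of $x$, and the ends of $x$. Let $\mathcal E$ consist of the $10T$-separated patterns, and $\mathcal E^+\subset\mathcal E$ of the $\alpha^{-1/2}$-separated ones. A Chernoff bound and a union bound give $\Pr(\omega\notin\mathcal E^+)=\tilde O(\alpha^{1/2})$.

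We have $\mathsf H(x)=h_*|x|-H(\omega|Y)$. The patterns producing a given $y$ have $|y|-|x|$ events each. They are equally likely, and there are at most $|x|^{|y|-|x|}$ of them. Let $\mathcal N(y)$ count those in $\mathcal E$. Conditioning on whether $\omega\in\mathcal E$, and using this crude count outside $\mathcal E^+$, gives
$$H(\omega|Y)=\mathbb E[\mathbf 1_{\mathcal E^+}\log\mathcal N(Y)]+\tilde O(\alpha^{1/2}).\tag{4}$$

Let $a_j$ be the number of silent events of $\omega$ in the $j$th run of zeros. In the Gallager model, let $a_*$ count the events on zeros with output $01$ or $10$. In the simple model, put $a_*=0$. We claim that if $\omega\in\mathcal E^+$ has output $y$, then
$$2^{a_*}\prod_j\frac{(g_j-O(T^2))^{a_j}}{a_j!}\le\mathcal N(y)\le2^{a_*}\prod_j\frac{(g_j+T)^{a_j}}{a_j!}.\tag{5}$$

A pattern producing $y$ is determined by the pairs of adjacent output positions that its events occupy. Under any such $\omega'\in\mathcal E$, each one of $x$ survives and moves by at most $T$ positions. The ones created by $\omega$ are farther away than this. So the ones of $x$ reach the same output positions under $\omega'$ as under $\omega$.

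The other ones of $y$ form isolated blocks $1$ or $11$, which must be covered by events of $\omega'$. A block $11$ must be a single event, because events are separated. A block $1$ is paired with its left neighbor in the simple model, and with either neighbor in the Gallager model. All other events of $\omega'$ are silent, and the output length of the $j$th run forces exactly $a_j$ of them into that run. This proves the upper bound.

Conversely, choose the pairings freely. Place $a_j$ silent pairs in the output of the $j$th run, at distance more than $20T$ from each other, from the ones of $y$, and from the ends. Each choice gives a pattern in $\mathcal E$ that produces $y$. This proves the lower bound.

On $\mathcal E^+$, $a_j>0$ implies $g_j>\alpha^{-1/2}$. Hence (5) yields
$$\log\mathcal N(y)=a_*+\sum_j\log\binom{g_j}{a_j}+\tilde O(\alpha^{1/2}).$$
For every pattern, the first two terms total at most $\log(2|x|)$ times the number of events. After substituting them in (4), we may therefore drop the indicator at a cost of $\tilde O(\alpha^{1/2})$. Since $a_j\sim\mathrm{Bin}(g_j,\beta\alpha)$,
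$$\mathbb E\log\binom{g_j}{a_j}=g_jh(\beta\alpha)-H(\mathrm{Bin}(g_j,\beta\alpha)).$$
Also $\mathbb Ea_*=\frac\alpha2\sum_jg_j$ in the Gallager model, and $h_*|x|=h_*\sum_jg_j+\tilde O(\alpha)$. The lemma follows. ∎

The increment $H(\mathrm{Bin}(g,\beta\alpha))-H(\mathrm{Bin}(g-1,\beta\alpha))$ is the mutual information between a sum of $g$ Bernoulli variables and its first term. By data processing, it is nonincreasing in $g$. Thus $\Gamma$ is nondecreasing and concave, with $\Gamma(0)=0$ and $\Gamma(1)\le h_*$. We can write
$$\Gamma(g)=g\,\Gamma(1)-\sum_{m\ge2}\rho_m(g-m+1)^+,\qquad\rho_m=2\Gamma(m-1)-\Gamma(m)-\Gamma(m-2)\ge0.\tag{6}$$

A binomial law with variance $\sigma^2$ has entropy $\frac12\log(2\pi e\sigma^2)+o(1)$ as $\sigma\to\infty$, a standard consequence of the local limit theorem. So if $n=3t$ and $\alpha n$ is large, (6) gives
$$\sum_{t<m\le n}\rho_m(n-m+1)\ge2\Gamma(2t)-\Gamma(t)-\Gamma(3t)=\tfrac12\log\tfrac43+o(1)\ge\tfrac15.\tag{7}$$

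### B. Construction of a Signed Input

Set
$$k=2\Big\lceil\frac\gamma2\ln\frac1\alpha\Big\rceil,\qquad n=3\lceil Ak/\alpha\rceil,\qquad\lambda=\alpha n,\qquad\ell=4n.$$
We choose $\gamma>0$ small, then $A\ge1$ large, and then $\alpha$ small. The constants in the factors $e^{O(k)}$ below do not depend on $\gamma$ or $A$.

Let $R_j$ be the number of ones in the output of $0^j$. Then $\mathbb ER_j=\kappa\alpha j$, where $\kappa=1/2$ in the simple model and $\kappa=1$ in the Gallager model. Since $k$ is even, the numbers
$$\delta_m=\mathbb E\big[(1-e^{R_{n-m}/\lambda-\kappa})^k\big],\qquad0\le m\le n,$$
are nonnegative.

**Lemma 9.** *We have $\delta_0,\delta_1\le\alpha^3$, and $\delta_m\ge13^{-k}/5$ for $m>n/3$.*

*Proof.* Put $\xi=R_{n-m}/\lambda-\kappa$, and first let $m\le1$. Each input zero independently contributes at most two ones, and contributes none unless it has an event. Hence $\mathbb Ee^{s\xi}\le\exp(1+O(s^2/\lambda))$ for $|s|\le\lambda$. Take $s=\sqrt{k\lambda}/2$, so that $s+k\le\lambda$. Then
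$$|1-e^\xi|^k\le|\xi|^ke^{k|\xi|}\le(k/s)^ke^{(s+k)|\xi|}.$$
So $\delta_m\le A^{-k/2}e^{O(k)}\le\alpha^3$ when $A$ is large in terms of $\gamma$.

For $m>n/3$, we have $\mathbb ER_{n-m}/\lambda\le2\kappa/3$. Markov's inequality gives $\Pr(\xi\le-\kappa/6)\ge1/5$. On this event, $1-e^\xi\ge1-e^{-1/12}>1/13$. ∎

We multiply signed measures on words by concatenation. The norms $\|c\|_s=\sum_x|c(x)|s^{|x|}$ are submultiplicative, and $W$ is linear, multiplicative and mass preserving. Let $U=([0]+[1])/2$. In both models,
$$WU=f(U),\qquad f(z)=(1-\alpha)z+\alpha z^2.$$
The compositional inverse of $f$ is $z\psi(z)$, where
$$\psi(z)=\sum_{j\ge0}\frac1{j+1}\binom{2j}j\frac{(-\alpha z)^j}{(1-\alpha)^{2j+1}}.$$
Equivalently, $(1-\alpha+\alpha z)\,\psi(f(z))=1$. For a bit $b$, define
$$V_b=[b]\,\psi(U)\quad\text{(simple)},\qquad V_b=U\psi(U)+\frac{[b]-U}{1-\alpha}\quad\text{(Gallager)}.$$
These series converge in $\|\cdot\|_2$. Substitution gives $WV_b=[b]$; in the Gallager model, use $W([b]-U)=(1-\alpha)([b]-U)$. For a two-bit word $z=bb'$, put $V_z=V_bV_{b'}$. Then
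$$WV_z=[z],\qquad\|V_z-[z]\|_2=O(\alpha).$$

For $0\le i\le k$ and $z\in\{01,10,11\}$, let
$$\varepsilon_{i,z}=W_0(z)\big(e^{i\,\mathrm{wt}(z)/\lambda}-1\big)=O(k/n).$$
Our signed input is
$$c=\sum_{i=0}^k(-1)^i\binom ki e^{-i\kappa}\Big([0]+\sum_z\varepsilon_{i,z}V_z\Big)^n.\tag{8}$$
The channel maps the expression in parentheses to the measure $e^{i\,\mathrm{wt}(y)/\lambda}W_0(y)$. By the binomial theorem,
$$(Wc)(y)=\big(1-e^{\mathrm{wt}(y)/\lambda-\kappa}\big)^k\,W_{0^n}(y)\ge0,\qquad\|Wc\|=\delta_0\le\alpha^3.\tag{9}$$

Let $\tilde c$ be (8) with $[z]$ in place of $V_z$. Submultiplicativity and telescoping over the $n$ factors give
$$\|c\|\le e^{O(k)},\qquad\|c\|_2\le2^ne^{O(k)},\qquad\|c-\tilde c\|_{1+1/n}\le\alpha e^{O(k)}.\tag{10}$$

### C. Calculation of $\langle c,\mathsf H\rangle$

**Lemma 10.** $\langle c,\mathsf H\rangle\le-13^{-k}/30$.

*Proof.* We have $\mathsf H(x)\le h_*n(1+1/n)^{|x|}$ and $h_*n=\tilde O(1)$. By (10), replacing $c$ with $\tilde c$ costs $\tilde O(\alpha)e^{O(k)}$.

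Expand the products in $\tilde c$. Each term *marks* some of the $n$ sites, places a word from $\{01,10,11\}$ at each marked site, and places $0$ at the others. The absolute weights of the terms, multiplied by $4^{\#\text{marks}}$, sum to at most $e^{O(k)}$. So the terms with more than $\Lambda/2$ marks have total absolute weight at most $2^{-\Lambda}e^{O(k)}$.

Lemma 8 applies to every other term. Ignoring the zeros inside the marks changes $\sum_j\Gamma(g_j)$ by at most $\Lambda\Gamma(1)$. Let $Z_m$ count the windows of $m$ consecutive unmarked sites. By (6), the word $x$ of such a term satisfies
$$\mathsf H(x)=\Gamma(1)Z_1-\sum_{m\ge2}\rho_mZ_m+\tilde O(\alpha^{1/2}).$$
On all terms, both $\mathsf H(x)$ and the main expression on the right lie in $[0,2nh_*]$. The terms with many marks are therefore negligible.

The total signed weight of the terms that leave a given window of $m$ sites unmarked is exactly
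$$\sum_i(-1)^i\binom kie^{-i\kappa}\big(\mathbb Ee^{iR_1/\lambda}\big)^{n-m}=\delta_m.$$
Hence
$$\langle c,\mathsf H\rangle=n\Gamma(1)\delta_1-\sum_{m=2}^n\rho_m(n-m+1)\delta_m+\tilde O(\alpha^{1/2})e^{O(k)}.$$
The first term is $\tilde O(\alpha^3)$. All terms of the sum are nonnegative, and by (7) and Lemma 9 they total at least $13^{-k}/25$. This dominates the errors when $\gamma$ is small. ∎

*Proof of Theorem 7.* It remains to truncate and normalize. Let $c_1$ be the restriction of $c$ to lengths at most $2n$. By (10), both $\|c-c_1\|$ and $|\langle c-c_1,\mathsf H\rangle|$ are at most $2n2^{-n}e^{O(k)}$.

Let $\eta$ be the negative part of $Wc_1$. It is supported on lengths at most $4n$, and (9) gives $\|\eta\|\le\|c-c_1\|$. Put
$$c_2=c_1+(1-\alpha)^{-4n}\eta.$$
Since $W_x(x)=(1-\alpha)^{|x|}$, we have $Wc_2\ge0$. The corrections to $c$ are exponentially small in $n$. So $c_2$ has total mass $m_0\in[0,2\alpha^3]$, and
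$$\|c_2\|\le e^{O(k)},\qquad\langle c_2,\mathsf H\rangle\le-13^{-k}/40.$$

The measure $c_3=c_2-m_0[\varnothing]$ has total mass zero. Let $c_3^\pm$ be its positive and negative parts, put $a=1+\|c_3\|/2$, and define
$$\mu'=\frac{c_3^++[\varnothing]}a,\qquad\mu=\frac{c_3^-+[\varnothing]}a,\qquad\zeta=\frac{Wc_2}a.$$
These satisfy (2). The entropy decreases by at least $13^{-k}/(40a)\ge e^{-O(k)}$, which exceeds $\alpha^{1/10}$ when $\gamma$ is small. ∎

## V. Rate Loss of Inputs That Tolerate Insertions

Fix $\ell,\mu,\mu',\zeta$ from Theorem 7. For a stationary $P$ and a word $w$, define the measure $P_w(E)=P(\iota_wE)$ on $\{0,1\}^{\mathbb Z}$. It describes the two-sided contexts in which $P$ emits $w$, and $P_\varnothing=P$.

Let $0<p\le2^{-\ell}$, and let $r\ge\ell$ be an integer. Call $P$ *$(p,r)$-tolerant* if there are a nonnegative measure $\nu$ of mass $p$ and functions $\phi_w$ of the coordinates $-r+1,\dots,r$, with values in $[0,1]$, such that for all $|w|\le\ell$,
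$$\phi_wP_w\ge\nu,\qquad\|\phi_wP_w\|\le p+p^3,\qquad\phi_\varnothing\le p\,\alpha^{-1/5}.\tag{11}$$
In words, local tests select nearly the same contexts for all short words.

**Theorem 11.** *Every $(p,r)$-tolerant stationary input satisfies $C-I(P)\ge(p/r)^9$.*

Put $M=\lceil(r/p)^8\rceil$ and $S=\lceil\sqrt M\rceil$, so that $Sr=O(p^4M)$. We will rewrite a sample of $P$ in $S$ steps. If $P$ is too close to optimal, each step increases $J$, and the total increase violates (1).

### A. The Rewriting Process

Let $\pi_0$ be the law of $X_1\cdots X_N$, where $X\sim P$ and $N$ is independent and uniform on $\{M+1,\dots,2M\}$. For finite words $u,v$, evaluate $\phi_w(u,v)$ on the last $r$ bits of $u$ and the first $r$ bits of $v$. Set it to zero if either word is shorter than $r$.

Consider the following Markov chain on words. From $x$, for each factorization $x=uwv$ with $|w|\le\ell$ and each $w'$, jump to $uw'v$ with probability
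$$\frac{\phi_w(u,v)\,\mu(w)\,\mu'(w')}{8M}.$$
With the remaining probability, hold at $x$. Let $\pi_s$ be the law after $s\le S$ steps. All lengths remain at most $3M$, so the holding probability is at least $1/2$. Define measures on pairs of words by
$$\pi_s^w(u,v)=\pi_s(uwv)\,\phi_w(u,v).$$

**Lemma 12.** *For each $s<S$ there is a nonnegative measure $\nu_s$ on pairs such that, for all $|w|\le\ell$,*
$$\nu_s\le\pi_s^w,\qquad\|\nu_s\|\ge pM,\qquad\|\pi_s^w-\nu_s\|\le2p^3M.$$

*Proof.* Suppose that $|u|,|v|\ge r$ and $M<|u|+|v|\le2M-\ell$. Let $\nu_0(u,v)$ be $1/M$ times the $\nu$-measure of the cylinder in which $u$ ends at position $0$ and $v$ starts at position $1$. Put $\nu_0=0$ on all other pairs. By (11), summing over lengths and cut positions,
$$\nu_0\le\pi_0^w,\qquad\|\nu_0\|\ge\tfrac32pM-O(r),\qquad\|\pi_0^w\|\le\tfrac32(p+p^3)M.$$

Let $\mathsf T$ be the chain on pairs that makes a jump within $u$ or within $v$, with the probabilities above, and otherwise holds. Its holding probability is also at least $1/2$. Its jumps preserve the last $r$ bits of $u$ and the first $r$ bits of $v$, so they preserve every $\phi_w(u,v)$.

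Specify a jump by its location and by the words removed and added. Distinct jumps of $\mathsf T$ arriving at $(u',v')$ give distinct jumps of the word chain arriving at $u'wv'$, with the same probabilities. The additional jumps available from $uwv$ start at one of at most $4r$ positions near $w$, so they have total probability at most $r/(2M)$. The holding probability at $uwv$ is thus at least $1-r/M$ times that at $(u,v)$. It follows that
$$\pi_{s+1}^w\ge(1-r/M)\,\pi_s^w\mathsf T.$$

Define $\nu_{s+1}=(1-r/M)\,\nu_s\mathsf T$. By induction, $\nu_s\le\pi_s^w$ and $\|\nu_s\|\ge\frac32pM-O(Sr)$. A jump changes $\sum_{(u,v):\,x=uwv}\phi_w(u,v)$ by $O(r)$, so $\|\pi_s^w\|\le\frac32(p+p^3)M+O(Sr)$. Now use $Sr=O(p^4M)$. ∎

### B. Calculation of the Gain per Step

**Lemma 13.** *If $s<S$ and $J(\pi_s)\ge-2$, then $J(\pi_{s+1})\ge J(\pi_s)+p^2$.*

*Proof.* Put $Q=W\pi_{s+1}$, and note that $W\pi_s\le2Q$. On the support of $\pi_{s+1}$, which contains that of $\pi_s$, define
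$$L(x)=\langle W_x,\log Q\rangle,\qquad F(x)=-\mathsf H(x)-L(x)-C|x|.$$
Then $J(\pi_{s+1})=\langle\pi_{s+1},F\rangle$. Also $J(\pi_s)\le\langle\pi_s,F\rangle$, since the difference is the relative entropy of $W\pi_s$ with respect to $Q$. Hence
$$8M\big(J(\pi_{s+1})-J(\pi_s)\big)\ge\sum_{u,v,w,w'}\pi_s^w(u,v)\,\mu(w)\mu'(w')\,\big(F(uw'v)-F(uwv)\big).\tag{12}$$
By Lemma 5, the last factor is at least
$$\big(\mathsf H(w)-\mathsf H(w')+C|w|-C|w'|\big)-\chi(u,v)-\big(L(uw'v)-L(uwv)\big).\tag{13}$$

To control $L$, we use two bounds that hold for all words $w,a,z,b$:
$$\sum_{u,v}\pi_s(uwv)W_u(a)W_w(z)W_v(b)\le2Q(azb),\qquad\sum_{a,b}Q(azb)\le7M.\tag{14}$$
For a given input and pattern, at most one input prefix has output length $|a|$. So the first sum is at most $(W\pi_s)(azb)$. The second bound holds because outputs have length at most $6M$.

We split $\pi_s^w$ in (12) into $\nu_s$ and $\pi_s^w-\nu_s$, and estimate the three terms of (13) on each part.

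*The common part $\nu_s$.* Taking expected lengths in (2) gives
$$0\le(1+\alpha)\langle\mu'-\mu,|\cdot|\rangle=\langle\zeta,|\cdot|\rangle\le4\ell\alpha^3\le\alpha.$$
By (3), the first term of (13) therefore contributes at least $pM(\alpha^{1/10}-\alpha)$.

Next, $\nu_s(u,v)\le\pi_s^\varnothing(u,v)\le p\alpha^{-1/5}\pi_s(uv)$. By Lemma 6, the second term costs $O(\alpha^{2/15}pM)$.

By (2), the third term costs
$$\sum_{u,v,a,z,b}\nu_s(u,v)W_u(a)\,\zeta(z)\,W_v(b)\log\frac{Q(azb)}{Q(ab)}\le14\,p\alpha^{-1/5}M\|\zeta\|=O(\alpha^2pM).$$
Here we used $\log t\le t$, and (14) with $w=\varnothing$.

*The excess part $\pi_s^w-\nu_s$.* This has mass at most $2p^3M$ and is bounded by $\pi_s(uwv)$. The first term of (13) is at least $-2\ell\ge-2\log(1/p)$. By Cauchy–Schwarz and Lemma 6, the second term costs $O(p^{3/2}M)$.

The third term is an average of $\log\big(Q(az'b)/Q(azb)\big)$, where $a,z,z',b$ are independent outputs of $u,w,w',v$. Use $\log t\le5\log(1/p)+p^5t$ and then (14). There are at most $2^{2\ell+1}\le2p^{-2}$ values of $z$, so the cost is at most
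$$10p^3M\log(1/p)+p^5\cdot2p^{-2}\cdot14M.$$
The whole excess part thus costs $O(p^{3/2}M)$.

Combining the two parts, the right side of (12) is at least
$$pM\big(\alpha^{1/10}-O(\alpha^{2/15})-O(p^{1/2})\big).$$
This exceeds $8p^2M$, since $p\le2^{-\ell}\le2^{-1/\alpha}$. ∎

*Proof of Theorem 11.* Suppose that $C-I(P)<1/M$. Concavity of mutual information and Lemma 3 give
$$J(\pi_0)\ge\mathbb E[N]\,(I(P)-C)\ge-2.$$
Applying Lemma 13 $S$ times and using $p\ge M^{-1/8}$, we obtain $J(\pi_S)\ge M^{1/4}-2$. This contradicts (1). Hence $C-I(P)\ge1/M\ge(p/r)^9$. ∎

### C. Constraints on Capacity-Achieving Inputs

*Proof of Theorem 1.* Let $f_w$ be the density, with respect to $P$, of the absolutely continuous part of $P_w$. We claim that
$$P\big(f_w>0\text{ for all }|w|\le\ell\big)\le\alpha^{1/5}.\tag{15}$$

Suppose not. Choose $\theta\in(0,2^{-\ell}]$ so that $E=\{f_w\ge\theta\text{ for all }|w|\le\ell\}$ has $P(E)>\alpha^{1/5}$. The measure $\nu^*=\theta\mathbf 1_EP$ is bounded by each of these $P_w$. So $\nu^*=\phi_w^*P_w$, with $0\le\phi_w^*\le1$ and $\phi^*_\varnothing\le\theta$.

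Let $\phi_w$ be the $P_w$-average of $\phi_w^*$ over each cylinder on the coordinates $-r+1,\dots,r$, and zero on null cylinders. By martingale convergence, $\phi_wP_w\to\nu^*$ in total variation as $r\to\infty$.

Let $\nu$ be the minimum of the finitely many measures $\phi_wP_w$. Each of them has mass $\theta P(E)$, and the mass $p$ of $\nu$ tends to $\theta P(E)>\theta\alpha^{1/5}$. So (11) holds for large $r$. Theorem 11 then gives $I(P)<C$, a contradiction. This proves (15).

For each $|w|\le\ell$, remove from $\{f_w=0\}$ a $P$-null set carrying the singular part of $P_w$. The remaining set $E_w$ satisfies $P(\iota_wE_w)=0$. Let $\Sigma$ be the complement of the union of all shifts of the sets $\iota_wE_w$. Then $P(\Sigma)=1$, and (15) gives part 1.

If $\iota_0^{-1}$ and $\iota_1^{-1}$ both preserved $P$-null sets, so would every $\iota_w^{-1}$, by composition. This contradicts part 1. So some bit $b$ and some null set $E'$ satisfy $\Pr(\iota_bX\in E')>0$. Removing all shifts of $E'$ from $\Sigma$ gives part 2 and preserves part 1. ∎

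### D. Converse for Perturbations of the Uniform Input

*Proof of Theorem 2.* (a) Write a sequence as a past $u$ and a future $v$. Then $P_w=f_wP$, where
$$f_w(u,v)=\prod_{i=1}^{|w|}g(w_i\mid uw_1\cdots w_{i-1})\;\prod_{j\ge1}\frac{g(v_j\mid uwv_1\cdots v_{j-1})}{g(v_j\mid uv_1\cdots v_{j-1})}.$$
For $j\ge2$, the natural logarithm of the $j$th ratio is at most $1/(\tau(j-1)^2)$ in absolute value. So the product converges uniformly, and for $|w|\le\ell$,
$$f_w\ge p:=\tau^{\ell+1}e^{-2/\tau}.$$

Take $r=\lceil p^{-3}\rceil$. On a cylinder on the coordinates $-r+1,\dots,r$, the function $\ln f_w$ varies by at most
$$\frac{\ell+2r}{\tau r^2}+\frac2\tau\sum_{j>r}\frac1{(j-1)^2}\le\frac7{\tau r}\le\ln(1+p^2).$$
Put $\nu=pP$, and on each such cylinder put $\phi_w=p/\inf f_w$. Then (11) holds. Theorem 11 gives $C-I(P)\ge p^{37}\ge\alpha^{K_\tau/\alpha}$.

(b) Let $\bar L$ be the mean run length. If $\bar L\ge10$, the entropy rate is at most $h(1/10)<1/2$, so the loss is at least $1/4$.

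Otherwise, let $E=\{X_{-1}X_0X_1X_2=0101\}$. For small $\alpha$,
$$P(E)=\frac{p_L(1)^2}{2\bar L}\ge\frac{\tau^2}{20}\ge\alpha^{1/5}.$$
The process regenerates at run boundaries, so on $E$ we have $P_w=f_wP$ with $f_w$ constant. This constant is the product of $p_L$ over the run lengths of $1w0$, divided by $p_L(1)^2$. For $|w|\le\ell$, it is at least $\theta:=\tau^{\ell+2}$.

Then (11) holds with $\nu=\theta\mathbf 1_EP$, $\phi_w=\theta\mathbf 1_E/f_w$, $p=\theta P(E)$ and $r=\ell$. Theorem 11 gives $C-I(P)\ge(p/\ell)^9\ge\alpha^{K_\tau/\alpha}$. ∎

## VI. Conclusions

For both insertion channels and small $\alpha$, the uniform input is nearly optimal, but every exactly optimal stationary input forbids certain insertions. The perturbed inputs of Theorem 2 remain at least $\alpha^{K_\tau/\alpha}$ below capacity. This loss is smaller than every power of $\alpha$, so it does not rule out expansions to any fixed order. It limits the ultimate accuracy of the achievability method behind them.

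Three questions are not settled here. We have not shown that the exponent in Theorem 2 is tight. The word in Theorem 1 may depend on the whole context, and we do not know whether some fixed finite word has probability zero. Finally, our threshold $\alpha_0$ is very small, and the proof does not cover moderate insertion probabilities.
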